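\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{condition}{Condition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\expit}{\mathrm{expit}}
\newcommand{\T}{\mathrm{\scriptscriptstyle T}}
\newcommand{\rP}{\mathrm{P}}
\newcommand{\rO}{\mathrm{O}}
\newcommand{\MP}{\mathcal{M}_{\rP}}
\newcommand{\MO}{\mathcal{M}_{\rO}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\indep}{\perp\!\!\!\perp}

\title{The limits of double robustness for causal inference\\ with small clusters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An unmeasured cluster-level confounder can be removed under either of two models: a logistic propensity score with a cluster-specific intercept, or a linear outcome model with a cluster-specific intercept in each treatment arm. With $m$ clusters of fixed size, each model allows the average treatment effect in clusters containing both treatments to be estimated at rate $m^{-1/2}$. In this article, we ask what is possible when one model is correct but we do not know which. With independent units, double robustness makes this ignorance harmless. With clusters it does not. If clusters have two or three units, the effect is not identified. If they have four or more, it is identified, but the minimax rate is $m^{-1/4}$, and an estimator that keeps the rate $m^{-1/2}$ under one model has best possible rate $(\log m/m)^{1/4}$ under the other. The lower bounds apply to all estimators, and we construct estimators that attain them. The loss is caused entirely by clusters with a single treated unit or a single control. For the remaining clusters we give closed-form weights that are both exactly calibrated and exactly unbiased, and these yield a doubly robust, asymptotically normal estimator.
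\end{abstract}

\section{Introduction}

An observational study can be adjusted for measured confounders by modeling the treatment or by modeling the outcome. With independent units the analyst need not choose. Augmented weighting (Robins et al., 1994) and entropy balancing (Hainmueller, 2012; Zhao and Percival, 2017) are doubly robust: they converge at the parametric rate if either a logistic propensity score model or a linear outcome model is correct.

Units often come in small groups, such as siblings or patients of one physician, that share an unmeasured confounder. Both models then acquire cluster-specific intercepts. These cannot be estimated consistently, but each model has its own way of eliminating them. Under the logistic model, one conditions on the number of treated units in the cluster (Skinner and D'Arrigo, 2011; He, 2018). Under the linear model, one calibrates the weights so that, in every cluster, those of each arm add up to the cluster size. This calibration was proposed for causal inference by Yang (2017), following work on nonresponse by Kim et al.\ (2016); Ben-Michael et al.\ (2026) review later developments. It is a clustered form of entropy balancing, and its main attraction is the prospect of similar robustness.

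Several forms of double robustness are known for grouped data. Zetterqvist et al.\ (2016) and Arkhangelsky et al.\ (2024) use outcome models in which the treatment effect does not depend on the cluster effect. Arkhangelsky and Imbens (2022) allow such dependence, but estimate a convex combination of effects that is determined by their weights. Arkhangelsky and Imbens (2024) obtain double robustness after conditioning on a sufficient statistic, so that a restriction on the assignment is needed in either case. None of these results says whether a prespecified average effect can be estimated when either of the two ways of eliminating the cluster effects may fail.

We answer this question by finding the minimax rate over the union of the two models, for every fixed cluster size $n$. The rate depends on which clusters the effect is averaged over:
\begin{center}
\begin{tabular}{lcc}
\hline
Clusters in the target population & One given model & Union of the models\\
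\hline
At least two units in each arm & $m^{-1/2}$ & $m^{-1/2}$\\
At least one unit in each arm, $n\geq4$ & $m^{-1/2}$ & $m^{-1/4}$\\
At least one unit in each arm, $n=2,3$ & $m^{-1/2}$ & not identified\\
\hline
\end{tabular}
\end{center}
The last two rows concern exactly the clusters to which calibration is applied. It is known that some parameters admit no doubly robust estimating function (Robins and Rotnitzky, 2001). Our lower bounds hold for all estimators, with bounded outcomes, one binary covariate and propensity scores between $1/4$ and $3/4$.

\section{Basic Setup}

\subsection{Observed data structure}

There are $m$ clusters, each with $n\geq2$ units; $n$ is fixed and $m\to\infty$. Unit $j$ of cluster $i$ has covariates $X_{ij}\in\mathbb{R}^{p}$, a treatment $A_{ij}\in\{0,1\}$ and potential outcomes $Y_{ij}(0)$ and $Y_{ij}(1)$. We observe $X_{ij}$, $A_{ij}$ and $Y_{ij}=Y_{ij}(A_{ij})$. The cluster also has an unobserved variable $U_i$ of arbitrary dimension. We drop the index $i$ when discussing a generic cluster, and write $S=\sum_{j}A_{j}$ for its number of treated units.

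\subsection{Models and assumptions}

\begin{assumption}[Sampling]\label{a1}
The clusters are independent and identically distributed (i.i.d.). Given $U$, the vectors $\{X_j,A_j,Y_j(0),Y_j(1)\}$, $j=1,\ldots,n$, are i.i.d.
\end{assumption}

\begin{assumption}[Latent ignorability]\label{a2}
$\{Y_j(0),Y_j(1)\}\indep A_j\mid X_j,U$.
\end{assumption}

\begin{assumption}[Positivity]\label{a3}
The propensity score $e(X_j,U)=\pr(A_j=1\mid X_j,U)$ lies in $[\kappa,1-\kappa]$, for a fixed $\kappa\in(0,1/4]$.
\end{assumption}

The covariates may depend on $U$. Let $\mu_a(X_j,U)=E\{Y_j(a)\mid X_j,U\}$. The propensity score model and the outcome model are
\begin{align}
\mathrm{logit}\,e(x,u)&=x^{\T}\gamma+\alpha(u),\label{P}\\
\mu_a(x,u)&=x^{\T}\beta_a+v_a(u)\qquad(a=0,1),\label{O}
\end{align}
where $\alpha$, $v_0$ and $v_1$ are unknown functions. They absorb intercepts and cluster-level covariates. Let $\MP$ and $\MO$ be the sets of laws that satisfy (\ref{P}) and (\ref{O}), respectively, together with Assumptions \ref{a1}--\ref{a3} and the boundedness and rank conditions in Appendix A.

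Model (\ref{O}) lets the treatment effect vary with $U$, as it does in the simulations of Yang (2017), and it is the model that calibration of each arm protects against. The model displayed in that article has $v_1=v_0$; Section \ref{sec:common} treats this case.

Calibration is possible only in clusters that contain both treatments. We therefore fix a nonempty set $K\subseteq\{1,\ldots,n-1\}$ and estimate
\[
\tau_K=E\{Y_j(1)-Y_j(0)\mid S\in K\}.
\]
The main case is $K=\{1,\ldots,n-1\}$. Estimators may use all $m$ clusters, including those with $S\notin K$. We call a unit \emph{lone} if no other unit in its cluster has the same treatment, so that lone units occur when $S\in\{1,n-1\}$.

\subsection{Two requirements on the weights}

Let $I_{ja}=1(A_j=a)$, $S_a=\sum_jI_{ja}$ and $X=(X_1,\ldots,X_n)$. A weighting estimator gives unit $j$ a weight $w_{ja}$ when it is in arm $a$. The two existing approaches impose different requirements.
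\begin{description}
\item[(i)] The calibrated weights of Yang (2017) satisfy
\begin{equation}\label{cal}
\sum_{j=1}^nI_{ja}w_{ja}=n.
\end{equation}
This eliminates $v_a(U)$ under (\ref{O}), whatever the propensity score.
\item[(ii)] The weights $1/\pr(A_j=a\mid X,S)$ of Skinner and D'Arrigo (2011) satisfy, under (\ref{P}),
\begin{equation}\label{unb}
E(I_{ja}w_{ja}\mid X,U,S)=1.
\end{equation}
This balances every function of $(X_j,U)$ in expectation, whatever the outcome model.
\end{description}
For a lone unit, (\ref{cal}) forces the weight to be $n$, while (\ref{unb}) forces it to be the inverse conditional probability. This conflict concerns only one way of constructing estimators. It leaves open what other procedures, such as those that test the models, can achieve.

\section{Proposed methodology}\label{sec:method}

Let $\eta=(g,b_0,b_1)$ be a working value of $(\gamma,\beta_0,\beta_1)$, and put
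\[
\theta_{ja}=\exp\{(2a-1)X_j^{\T}g\},\qquad R_{ja}=Y_j-X_j^{\T}b_a.
\]
In an arm with $S_a\geq2$ units, we propose the weights
\begin{equation}\label{w}
w_{ja}^{\rP}=w_{ja}^{\rO}=\frac{n}{S_a}+\frac{\sum_{l}(1-I_{la})\theta_{la}}{S_a-1}
\left(\frac{1}{\theta_{ja}}-\frac{1}{S_a}\sum_{k}\frac{I_{ka}}{\theta_{ka}}\right).
\end{equation}
They satisfy (\ref{cal}) for every $g$. By Lemma \ref{lem:w} in Appendix B, they also satisfy (\ref{unb}) under (\ref{P}) when $g=\gamma$. When $S_a=1$, we keep both candidates,
\[
w_{ja}^{\rP}=\sum_{l=1}^n\theta_{la}/\theta_{ja},\qquad w_{ja}^{\rO}=n.
\]
For $\star\in\{\rP,\rO\}$, the contribution of a cluster is $H^\star(\eta)=H_1^\star(\eta)-H_0^\star(\eta)$, where
\[
H_a^\star(\eta)=\frac{1(S\in K)}{n}\sum_{j=1}^n\left(I_{ja}w_{ja}^\star R_{ja}+X_j^{\T}b_a\right).
\]

To choose between the candidates, we measure how far a cluster departs from each model. For two units $j\neq l$, define
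\[
h_a^{\rP}(j,l)=I_{ja}(1-I_{la})\left(\frac{\theta_{la}}{\theta_{ja}}-1\right),\qquad
h_a^{\rO}(j,l)=I_{ja}I_{la}\frac{R_{ja}-R_{la}}{\theta_{la}},
\]
and let
\[
\delta_a^\star(U)=E\{h_a^\star(1,2)\mid U\},\qquad d^\star(\eta)=\sum_{a=0}^1E\{\delta_a^\star(U)^2\}.
\]
The discrepancy $d^\star$ vanishes at the true coefficients when model $\star$ holds. If $n\geq4$, two disjoint pairs are independent given $U$, so $d^\star(\eta)$ is the mean of the observable quantity
\[
D^\star(\eta)=\sum_{a=0}^1h_a^\star(1,2)\,h_a^\star(3,4).
\]

Split the clusters into two halves, whose sizes differ by at most one, and proceed as follows.
\begin{description}
\item[Step 1.] On the first half, obtain $\hat\eta=(\hat g,\hat b_0,\hat b_1)$ by minimizing the average of
\[
\ell(\eta)=\sum_{j\neq l}\Big[A_j(1-A_l)\log\{1+e^{(X_l-X_j)^{\T}g}\}+\sum_{a=0}^1I_{ja}I_{la}(R_{ja}-R_{la})^2\Big]
\]
over the compact set $\mathcal B$ of Appendix A.
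\item[Step 2.] Let $\hat\tau^\star$ be the average of $H^\star(\hat\eta)$ over the second-half clusters with $S\in K$, or zero if there are none.
\item[Step 3.] If $n\geq4$, let $\bar D^\star$ be the average of $D^\star(\hat\eta)$ over the whole second half. Select $\hat\tau^{\rP}$ if $\bar D^{\rP}\leq\bar D^{\rO}+t$, and $\hat\tau^{\rO}$ otherwise. The default threshold is $t=0$.
\item[Step 4.] Exchange the halves, repeat, and average the two results. Call the average $\hat\tau(t)$.
\end{description}
If $K\subseteq\{2,\ldots,n-2\}$, then $H^{\rP}=H^{\rO}$ and the selection has no effect.

\begin{remark}
With the weights (\ref{w}), the weighted total of an arm is $n$ times its mean outcome plus a multiple of the sample covariance between $1/\theta_{ja}$ and the outcome. This is the device behind the unbiased ratio estimators of Hartley and Ross (1954) and Mickey (1959). A sample covariance needs two observations, which explains the restriction $S_a\geq2$. The first term of $\ell$ is the pairwise conditional likelihood of Liang (1987).
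\end{remark}

\begin{remark}
Theorem 1 of Yang (2017) states asymptotic normality of the calibration estimator for general link functions, while allowing small clusters. We do not use it. Consistency is one of its regularity conditions, and the calculation supporting that condition divides, in equation (12) there, by $E(A_{ij}/\hat e_{ij}-1\mid U_i)$, which (\ref{cal}) makes zero.
\end{remark}

\section{Main results}

We first explain the rate. Let $\psi_a=E\{1(S\in K)Y_j(a)\}$ and $\bar e(U)=\pr(A_j=1\mid U)$. Each candidate is unbiased under its own model. Appendix B shows that its bias under the other model is
\begin{align}
E(H_1^{\rO})-\psi_1&=1(1\in K)(n-1)E\big[\{1-\bar e(U)\}^{n-2}e^{-\alpha(U)}\delta_1^{\rO}(U)\big]&&\text{under (\ref{P})},\label{biasO}\\
E(H_1^{\rP})-\psi_1&=1(1\in K)(n-1)E\big[\{1-\bar e(U)\}^{n-2}v_1(U)\delta_1^{\rP}(U)\big]&&\text{under (\ref{O})},\label{biasP}
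\end{align}
with $g=\gamma$ in (\ref{biasO}) and $b_1=\beta_1$ in (\ref{biasP}). The bias is linear in the departure $\delta$, whereas Step 3 detects the square of $\delta$. Departures of size $m^{-1/4}$ therefore go unnoticed. The first theorem shows that no other procedure does better.

For an estimator $\hat\tau$ and a set of laws $\mathcal M$, define
\[
\R(\hat\tau;\mathcal M)=\sup_{\mathcal M}\{E(\hat\tau-\tau_K)^2\}^{1/2},\qquad
\R_m(\mathcal M)=\inf_{\hat\tau}\R(\hat\tau;\mathcal M).
\]
We write $a_m\asymp b_m$ if $a_m/b_m$ is bounded away from zero and infinity for large $m$.

\begin{theorem}\label{th1}
For every $n\geq2$ and every nonempty $K\subseteq\{1,\ldots,n-1\}$, we have $\R_m(\MP)\asymp\R_m(\MO)\asymp m^{-1/2}$. For the union, there are three cases.
\begin{enumerate}
\item[(i)] If $K$ contains neither $1$ nor $n-1$, then $\R_m(\MP\cup\MO)\asymp m^{-1/2}$.
\item[(ii)] If $K$ contains $1$ or $n-1$, and $n\geq4$, then $\R_m(\MP\cup\MO)\asymp m^{-1/4}$.
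\item[(iii)] If $n\leq3$, then a law in $\MP$ and a law in $\MO$ give the same distribution of the observed data and different values of $\tau_K$. Hence no estimator is consistent throughout $\MP\cup\MO$.
\end{enumerate}
The estimator $\hat\tau(0)$ attains the rates in (i) and (ii).
\end{theorem}

The lower bounds hold even if $X_j$ is independent of $U$ and the coefficients of each model are known whenever that model holds. In (ii), a slightly wrong link function is enough. In the two laws that we construct, the treatment and one potential outcome follow generalized linear mixed effects models with a common scalar random effect, and the other potential outcome is zero. One law has the logit link for the treatment and a smooth perturbation of the identity link for the outcome. The other has the identity link and a smooth perturbation of the logit link.

An analyst who favors one model may want to keep the parametric rate under it and use the other as insurance. The next theorem gives the price.

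\begin{theorem}\label{th2}
Assume the setting of Theorem \ref{th1}(ii). If $t=C_0(\log m/m)^{1/2}$ with $C_0$ a large enough constant, then
\[
\R\{\hat\tau(t);\MP\}=O(m^{-1/2}),\qquad \R\{\hat\tau(t);\MO\}=O\{(\log m/m)^{1/4}\}.
\]
Conversely, if an estimator satisfies $\R(\hat\tau;\MP)=O(m^{-\sigma})$ for some $\sigma>1/4$, then
\[
\liminf_{m\to\infty}\,(m/\log m)^{1/4}\,\R(\hat\tau;\MO)>0.
\]
Both statements also hold with $\MP$ and $\MO$ exchanged and $t$ replaced by $-t$.
\end{theorem}

When the target population has no lone units, the usual doubly robust inference is available. In this case write $H=H^{\rP}=H^{\rO}$. Let $q=\pr(S\in K)$, and let $\eta^*$ minimize $E\{\ell(\eta)\}$ over $\mathcal B$.

\begin{theorem}\label{th3}
If $K\subseteq\{2,\ldots,n-2\}$, then under every law in $\MP\cup\MO$,
\[
m^{1/2}\{\hat\tau(0)-\tau_K\}\to\mathcal N\{0,\var(\varphi)\}
\]
in distribution, where
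\[
\varphi=q^{-1}\Big[H(\eta^*)-\tau_K1(S\in K)-E\{\nabla H(\eta^*)\}^{\T}E\{\nabla^2\ell(\eta^*)\}^{-1}\nabla\ell(\eta^*)\Big].
\]
\end{theorem}

To estimate $\var(\varphi)$, replace $\eta^*$, $\tau_K$, $q$ and the expectations by their estimates and take the sample variance over clusters. This does not require knowing which model is correct. The proofs are in the Appendix.

\begin{remark}
The exponent $1/4$ is familiar from overfitted mixtures (Chen, 1995) and from choosing between models that share a tangent cone (Evans, 2020). Difficulty in choosing between two models need not impair estimation, as case (i) shows. What has to be proved in case (ii) is that the two models can agree to first order about the observed data while disagreeing to first order about $\tau_K$. The logarithm in Theorem \ref{th2} then follows from the constrained risk argument of Brown and Low (1996).
\end{remark}

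\section{Extension to a common cluster effect}\label{sec:common}

Let $\MO'\subset\MO$ consist of the laws for which $v_1(U)-v_0(U)$ equals an unknown constant $\lambda$. A lone unit can then be compared with the other arm of its cluster, and the difficulty disappears.

\begin{theorem}\label{th4}
For every $n\geq2$ and every nonempty $K\subseteq\{1,\ldots,n-1\}$, we have $\R_m(\MP\cup\MO')\asymp m^{-1/2}$.
\end{theorem}

This is in the spirit of the constant-effect results of Zetterqvist et al.\ (2016) and Arkhangelsky et al.\ (2024). Together with Theorem \ref{th1}, it shows that the restriction on effect heterogeneity in such results cannot simply be dropped. The loss of double robustness requires both lone units and treatment effects that vary between clusters.

\section{A numerical example}

For pairs, the failure of identification can be checked by hand. Let $n=2$, let $X_j$ be Bernoulli$(1/2)$ and independent of $U$, let $Y_j(0)=0$, and let $Y_j(1)\in\{0,1\}$. Table \ref{tab} describes two populations with three types of cluster. The first satisfies (\ref{P}), with odds ratio $9$ in every type. The second satisfies (\ref{O}) with $\beta_0=\beta_1=0$.

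\begin{table}[ht]
\caption{Two populations of pairs with the same observed distribution. For each cluster type $U$, the entries are $e_x=e(x,U)$ and $\mu_{1x}=\mu_1(x,U)$.}\label{tab}
\centering
\begin{tabular}{cc|cccc|cccc}
\hline
&&\multicolumn{4}{c|}{Logistic propensity score}&\multicolumn{4}{c}{Linear outcome}\\
$U$&Probability&$e_0$&$e_1$&$\mu_{10}$&$\mu_{11}$&$e_0$&$e_1$&$\mu_{10}$&$\mu_{11}$\\
\hline
1&1/4&0.10&0.50&0.810&0.378&0.45&0.95&0&0\\
2&1/2&0.25&0.75&0&0&0.30&0.70&0.27&0.27\\
3&1/4&0.50&0.90&0.162&0.210&0.05&0.55&0&0\\
\hline
\end{tabular}
\end{table}

The observed distribution of a pair is determined by the first two moments of the vector $(e_0,e_1,e_0\mu_{10},e_1\mu_{11})$. In both populations this vector has mean $(0.275,0.725,0.0405,0.0945)$. Its values in the second population are the reflections, through that mean, of its values in the first, so the second moments also agree. In both, $\pr(S=1)=0.46$. Nevertheless, $\tau_{\{1\}}$ is $0.0771/0.46\approx0.168$ in the first population and $0.0675/0.46\approx0.147$ in the second. Each model fits the data perfectly and identifies the effect, and the two answers differ.

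\section{Discussion}

Clusters without treatment variation are routinely set aside. Our results suggest that an analyst who wants double robustness should also report the effect without the clusters that contain a lone unit, using the weights (\ref{w}). For $K=\{2,\ldots,n-2\}$, positivity gives $\pr(S\notin K)\leq2n(1-\kappa)^{n-1}$, so this changes the target very little in large clusters. In sibling studies, or with a rare treatment, lone units are common. In a study of twins, the conclusion can depend on which model is believed, however many pairs are collected.

We have assumed bounded variables and a fixed cluster size, and have not tracked the dependence of the constants on $n$. Unlike exponential tilting weights, the weights (\ref{w}) can be negative. We do not claim that the variance in Theorem \ref{th3} is the smallest possible. Outcome models with a nonlinear link remain to be studied.

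\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A\arabic{equation}}

\subsection*{Appendix A. Regularity conditions}

Fix $L\geq p^{1/2}$ and let $\mathcal B=\{\eta:\|g\|,\|b_0\|,\|b_1\|\leq L\}$.

\begin{condition}\label{c1}
(i) $\|X_j\|\leq L$ and $|Y_j(a)|\leq L$; (ii) the smallest eigenvalue of $E\{\var(X_j\mid U)\}$ is at least $\kappa$; (iii) $\|\gamma\|<L$ in $\MP$, and $\|\beta_0\|,\|\beta_1\|<L$ in $\MO$.
\end{condition}

Below, $C$ denotes a positive constant that depends only on $(n,p,\kappa,L)$ and may change between occurrences. The functions $H^\star$, $h_a^\star$, $D^\star$ and $\ell$, and their derivatives in $\eta$ up to third order, are bounded by $C$ on $\mathcal B$. We also have $q\geq\kappa^n$, $|\alpha(U)|\leq C$ in $\MP$, and $|v_a(U)|\leq C$ in $\MO$. Statements for $a=0$ follow from those for $a=1$ by exchanging the treatment labels, which replaces $S$ by $n-S$ and $(g,\gamma,\alpha)$ by their negatives.

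\subsection*{Appendix B. Three lemmas}

\begin{lemma}\label{lem:w}
On the event $S_a\geq1$, the weights $w_{ja}^{\rO}$ satisfy (\ref{cal}) for every $g$. Under (\ref{P}) with $g=\gamma$, the weights $w_{ja}^{\rP}$ satisfy (\ref{unb}) on the same event.
\end{lemma}

\begin{proof}
The first claim holds because the last factor in (\ref{w}) sums to zero over the arm. For the second, take $a=1$, write $\theta_j=\theta_{j1}$, and let $E_s$ denote expectation given $(X,U,S=s)$. Under this conditioning, an assignment has probability proportional to $\prod_j\theta_j^{A_j}$. Hence, if $k\neq l$ and $f$ is a function of the treatments of the other units, exchanging $A_k$ and $A_l$ gives $E_s\{fA_k(1-A_l)\theta_l/\theta_k\}=E_s\{f(1-A_k)A_l\}$. Equivalently,
\begin{equation}\label{swap}
E_s\{f\,h_1^{\rP}(k,l)\}=E_s\{f\,(A_l-A_k)\}.
\end{equation}
Put $\nu_k=s^{-1}\sum_{l\neq k}h_1^{\rP}(k,l)$. This is zero for a control, and equals $s^{-1}\{\sum_l(1-A_l)\theta_l/\theta_k-(n-s)\}$ for a treated unit. Substitution shows that
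\[
A_jw_{j1}^{\rP}=\frac nsA_j+\nu_j-\frac{A_j}{s-1}\sum_{k\neq j}\nu_k,
\]
where the last term is omitted if $s=1$. By (\ref{swap}) with $f=1$, we have $E_s(\nu_j)=1-(n/s)E_s(A_j)$, so the first two terms have total mean one. Since $A_jh_1^{\rP}(k,j)=0$, applying (\ref{swap}) with $f=A_j$ gives
\[
E_s\Big(A_j\sum_{k\neq j}\nu_k\Big)=\frac1s\sum_{k\neq j}\ \sum_{l\neq j,k}E_s\{A_j(A_l-A_k)\}=0.\qedhere
\]
\end{proof}

Let $B^{\rP}(\eta)$ and $B^{\rO}(\eta)$ be the means of $H^{\rP}(\eta)-q\tau_K$ and $H^{\rO}(\eta)-q\tau_K$. In the rest of Appendix B and in Appendix C, $\star$ denotes a correct model and $\circ$ the other one. Put $\varrho(\eta)=\|g-\gamma\|$ if $\star=\rP$, and $\varrho(\eta)=\|b_0-\beta_0\|+\|b_1-\beta_1\|$ if $\star=\rO$.

\begin{lemma}\label{lem:bias}
For every $\eta\in\mathcal B$,
\[
|B^\star(\eta)|+d^\star(\eta)^{1/2}\leq C\varrho(\eta),\qquad
|B^\circ(\eta)|\leq C\{d^\circ(\eta)^{1/2}+\varrho(\eta)\}.
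\]
\end{lemma}

\begin{proof}
The biases are Lipschitz in $\eta$. So are the square roots of the discrepancies, being $L^2$ norms of uniformly Lipschitz functions. We may therefore assume that $\varrho(\eta)=0$. Let $\rho_j=\mu_1(X_j,U)-X_j^{\T}b_1$. By Assumptions \ref{a1} and \ref{a2}, the mean of $Y_j(1)$ given $(X,A_1,\ldots,A_n,U)$ is $\mu_1(X_j,U)$. Thus, for either set of weights,
\begin{equation}\label{gen}
E(H_1)-\psi_1=\frac1nE\Big\{1(S\in K)\sum_j(A_jw_{j1}-1)\rho_j\Big\}.
\end{equation}

Suppose that $\star=\rP$. Lemma \ref{lem:w} makes (\ref{gen}) zero for $w^{\rP}$, and (\ref{swap}) gives $\delta_1^{\rP}(U)=E(A_2-A_1\mid U)=0$. For $w^{\rO}$, only the event $S=1$ contributes to (\ref{gen}). On this event the sum equals $\sum_{j\neq l}A_j(1-A_l)(\rho_j-\rho_l)$. Because the units are i.i.d.\ given $U$, its contribution is
\[
(n-1)E\Big(\{1-\bar e(U)\}^{n-2}E\big[e(X_1,U)\{1-e(X_2,U)\}(\rho_1-\rho_2)\mid U\big]\Big).
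\]
By (\ref{P}), $1-e(X_2,U)=e(X_2,U)e^{-\alpha(U)}/\theta_{21}$. The inner expectation is therefore $e^{-\alpha(U)}\delta_1^{\rO}(U)$, which proves (\ref{biasO}).

Suppose that $\star=\rO$. Then $\rho_j=v_1(U)$ for all $j$. Hence $\delta_1^{\rO}=0$, and (\ref{cal}) makes (\ref{gen}) zero for $w^{\rO}$. For $w^{\rP}$, again only $S=1$ contributes. On this event the sum equals $v_1(U)\sum_{j\neq l}h_1^{\rP}(j,l)$, which proves (\ref{biasP}).

Apply the Cauchy--Schwarz inequality to (\ref{biasO}) or (\ref{biasP}), and add the bounds for the two arms.
\end{proof}

\begin{lemma}\label{lem:nuis}
$E\{\varrho(\hat\eta)^4\}\leq Cm^{-2}$.
\end{lemma}

\begin{proof}
The loss is a sum of three convex functions, one for each of $g$, $b_0$ and $b_1$. Consider a block that belongs to the correct model. At the true value, its gradient has mean zero given $(X,U)$. For $b_a$, this is because $v_a(U)$ cancels from $R_{ja}-R_{la}$. For $g$, the ordered pair $(j,l)$ contributes
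\[
e(X_j,U)\{1-e(X_l,U)\}\frac{\theta_{l1}}{\theta_{j1}+\theta_{l1}}(X_l-X_j),
\]
which is antisymmetric in $(j,l)$ under (\ref{P}). The empirical gradient $\bar G$ is thus an average of bounded centered vectors, and $E\|\bar G\|^4\leq Cm^{-2}$.

Throughout $\mathcal B$, the Hessian of the block is at least $C^{-1}J(X_1-X_2)(X_1-X_2)^{\T}$, where $J=A_1(1-A_2)$ for $g$ and $J=I_{1a}I_{2a}$ for $b_a$. The mean of $J(X_1-X_2)(X_1-X_2)^{\T}$ has eigenvalues at least $2\kappa^3$. Apply Hoeffding's inequality entrywise. Outside an event of probability $Ce^{-m/C}$, the empirical loss is strongly convex with modulus $C^{-1}$. Its value at the minimizer is at most its value at the truth, so the estimation error is at most $C\|\bar G\|$. On the exceptional event the error is at most $2L$.
\end{proof}

\subsection*{Appendix C. Upper bounds in Theorems \ref{th1} and \ref{th2}}

It suffices to bound the risk before the averaging in Step 4. Condition on the first half and on the number $N$ of second-half clusters with $S\in K$. If $N\geq1$, each candidate is an average of $N$ bounded i.i.d.\ variables with mean $\tau_K+B(\hat\eta)/q$, where $B$ is its bias function. Since $N$ is binomial and $q\geq\kappa^n$, its mean squared deviation from this value is at most $CE\{(N+1)^{-1}\}\leq C/m$. Lemmas \ref{lem:bias} and \ref{lem:nuis} now give $E(\hat\tau^\star-\tau_K)^2\leq C/m$. This proves the upper bounds for each single model and for case (i).

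Let $n\geq4$. Put $t_\star=t$ if $\star=\rP$ and $t_\star=-t$ if $\star=\rO$, and define
\[
V=d^\star(\hat\eta)+|\bar D^{\rP}-d^{\rP}(\hat\eta)|+|\bar D^{\rO}-d^{\rO}(\hat\eta)|.
\]
If $\hat\tau^\circ$ is selected, then $\bar D^\circ\leq\bar D^\star-t_\star$, and hence $d^\circ(\hat\eta)\leq V-t_\star$. By the preceding paragraph and Lemmas \ref{lem:bias} and \ref{lem:nuis},
\begin{equation}\label{ub}
E\{\hat\tau(t)-\tau_K\}^2\leq C/m+CE\{(V-t_\star)_+\}.
\end{equation}
We have $d^\star(\hat\eta)\leq C\varrho(\hat\eta)^2$, and each $\bar D$ is conditionally an average of bounded i.i.d.\ variables. Therefore $E(V)\leq Cm^{-1/2}$. Taking $t=0$ proves the upper bound in case (ii).

Now let $|t|=C_0(\log m/m)^{1/2}$. If $t_\star<0$, the right side of (\ref{ub}) is $O(|t|)$. If $t_\star>0$, then, because $V\leq C$, Hoeffding's and Markov's inequalities give
\[
E\{(V-t_\star)_+\}\leq C\,\pr(V>t_\star)\leq Ce^{-mt^2/C}+Ct^{-2}E\{\varrho(\hat\eta)^4\}=O(m^{-1})
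\]
for large enough $C_0$. This proves the upper bounds in Theorem \ref{th2}. \qed

\subsection*{Appendix D. Lower bounds in Theorems \ref{th1} and \ref{th2}}

\paragraph{A family of laws.}
Let the $X_j$ be uniform on $\{0,1\}^p$ and independent of $U$. Only their first coordinates $\xi_j$ will be related to the other variables. Let $U$ have a finitely supported distribution $Q$ on
\[
Z=\{z=(e,y)=(e_0,e_1,y_0,y_1):\ 1/4<e_x<3/4,\ |y_x|<1/4\}.
\]
Given $U=z$ and $\xi_j=x$, let $A_j$ be Bernoulli$(e_x)$ and, independently, let $Y_j(1)\in\{-1,1\}$ have mean $x/4+y_x$. Set $Y_j(0)=0$. Define
\[
\Delta(e)=e_1-2e_0+e_0e_1,\quad Z_{\rP}=\{z\in Z:\Delta(e)=0\},\quad Z_{\rO}=\{z\in Z:y_0=y_1\}.
\]
The equation $\Delta(e)=0$ says that the odds ratio is $2$. Thus the law belongs to $\MP$, with $\gamma=(\log2,0,\ldots,0)^{\T}$, if $Q$ is supported on $Z_{\rP}$. It belongs to $\MO$, with $\beta_1=(1/4,0,\ldots,0)^{\T}$ and $\beta_0=0$, if $Q$ is supported on $Z_{\rO}$. Small changes of $y$ preserve $Z_{\rP}$, and small changes of $e$ preserve $Z_{\rO}$. Both sets contain the curve
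\[
z(u)=\{\expit(u),\expit(u+\log2),u,u\},\qquad|u|<1/8.
\]

Put $r_x=e_xy_x$. Given $U=z$, the six possible values of $(\xi_j,A_j,Y_j)$ have probabilities $(1-e_x)/2$ and $\{e_x\pm(xe_x/4+r_x)\}/4$. These are affine in $(e,r)$ and at least $1/32$. Let $\phi(z)$ list the monomials in $(e_0,e_1,r_0,r_1)$ of degree at most $n$, including the constant. The $6^n$ cell probabilities of a cluster are then linear functions of $\int\phi\,dQ$, and each is at least $32^{-n}$. Moreover,
\begin{equation}\label{tauQ}
\tau_K=\frac{\int T\,dQ+\pr(\xi_1=1,S\in K)/4}{\pr(S\in K)},\qquad
T(z)=\frac{y_0\pi_0(e)+y_1\pi_1(e)}{2},
\end{equation}
where $\pi_x(e)=\pr(S\in K\mid\xi_1=x,U=z)$ is a polynomial in $e$. Write $\Phi=(\phi,T)$.

\paragraph{A two-point inequality.}
Consider two laws in this family, with effects $\tau'$ and $\tau''$, whose cell probabilities differ by at most $\zeta$. The likelihood ratio of $m$ clusters has second moment at most $(1+C\zeta^2)^m$. By the Cauchy--Schwarz inequality, $|E''(\hat\tau)-\tau'|\leq e^{Cm\zeta^2}\{E'(\hat\tau-\tau')^2\}^{1/2}$. Hence every estimator satisfies
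\begin{equation}\label{two}
\{E''(\hat\tau-\tau'')^2\}^{1/2}+e^{Cm\zeta^2}\{E'(\hat\tau-\tau')^2\}^{1/2}\geq|\tau'-\tau''|.
\end{equation}
Take point masses at $z(0)$ and $z(0)+m^{-1/2}(0,0,1,1)$. Both laws lie in $\MP\cap\MO'$, their effects differ by $m^{-1/2}$, and $\zeta\leq Cm^{-1/2}$. This proves all the lower bounds of order $m^{-1/2}$, including that in Theorem \ref{th4}.

\paragraph{The key lemma.}
In the remaining cases $K$ contains $1$ or $n-1$. After exchanging the treatment labels if necessary, assume that $1\in K$. As a polynomial in $e$, the probability of $S=s$ vanishes to order $s$ at the origin. Therefore
\begin{equation}\label{pi}
\pi_x(e)=e_x+(n-1)(e_0+e_1)/2+O(\|e\|^2).
\end{equation}

\begin{lemma}\label{key}
Let $F(e,r)$ be a polynomial, let $c\in\mathbb R$, and put
\[
G(e,y)=F(e_0,e_1,e_0y_0,e_1y_1)-cT(e,y).
\]
Suppose that $G$ and its gradient vanish at $z(u)$ for all $|u|<1/8$. Then $c=0$. If, in addition, $F$ has degree at most three, then $F=0$.
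\end{lemma}

\begin{proof}
Parametrize the conic $\Delta=0$ by $e(\omega)=\{\omega,2\omega/(1+\omega)\}$. Evaluate $G$, or any of its first partial derivatives, at $\{e(\omega),u,u\}$ and clear the denominator. The result is a polynomial in $(\omega,u)$ that vanishes along an arc of $\omega=\expit(u)$. The exponential function is not algebraic, so this polynomial is zero. Let $G_k$ be the part of $G$ that is homogeneous of degree $k$ in $y$. Comparing powers of $u$ shows that
\begin{equation}\label{Gk}
G_k=0\ \text{ and }\ \nabla G_k=0\quad\text{at }\{e(\omega),1,1\},\quad\text{for all $k$ and all $\omega\neq-1$}.
\end{equation}
These identities can be used near $e=0$, although that point is outside $Z$.

Let $F_k$ be the part of $F$ that is homogeneous of degree $k$ in $r$, and write $F_1=r_0f_0(e)+r_1f_1(e)$. Then $G_1=y_0\Gamma_0(e)+y_1\Gamma_1(e)$ with $\Gamma_x=e_xf_x-c\pi_x/2$. By (\ref{pi}),
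\[
\Gamma_x(e)=c_xe_x-c'(e_0+e_1)+O(\|e\|^2),\qquad c_x=f_x(0)-c/2,\quad c'=c(n-1)/4.
\]
The $y$-derivatives in (\ref{Gk}) give $\Gamma_x\{e(\omega)\}=0$. Since $e(\omega)=(\omega,2\omega)+O(\omega^2)$, it follows that $c_0=3c'$ and $c_1=3c'/2$. The $e$-derivatives at $\omega=0$ give $\nabla(\Gamma_0+\Gamma_1)(0)=0$, that is, $c_0=c_1=2c'$. Hence $c'=0$, and so $c=0$.

Now suppose that $\deg F\leq3$. For $\omega>0$, the map $(e,y)\mapsto(e,r)$ is a local diffeomorphism at $\{e(\omega),1,1\}$. By (\ref{Gk}), each $F_k$ and its gradient in $(e,r)$ vanish at $e=r=e(\omega)$. We use three facts. The conic is irreducible, so a polynomial in $e$ that vanishes on an arc of it is a multiple of $\Delta$. The gradient of $\Delta$ is nonzero on the conic. Finally, $e(\omega)$ takes infinitely many directions, so a homogeneous polynomial in $r$ that vanishes at every $r=e(\omega)$ is zero.

For $k=0$, we have $F_0=\Delta f$ with $f$ affine. The gradient condition makes $f$ vanish on the arc, so $f=0$.

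For $k=1$, the $r$-derivatives show that $f_0$ and $f_1$ vanish on the arc. Their degrees are at most two, so $F_1=\Delta(e)f(r)$ for a linear form $f$. The $e$-derivatives give $f\{e(\omega)\}=0$, so $f=0$.

For $k=2,3$, we can write $F_k=P(r)+e_0P_0(r)+e_1P_1(r)$ with $P$, $P_0$ and $P_1$ homogeneous. The $e$-derivatives give $P_0=P_1=0$, and the vanishing of $F_k$ then gives $P=0$.
\end{proof}

Linear combinations of the coordinates of $\Phi$ are exactly the functions $G$ of Lemma \ref{key} with $\deg F\leq n$. Let $\iota=(0,\ldots,0,1)$ be the unit vector of the coordinate $T$.

\paragraph{Proof of Theorem \ref{th1}(iii).}
Let $\mathcal C$ be the convex cone of vectors $\int\Phi\,dQ_{\rP}-\int\Phi\,dQ_{\rO}$, where $Q_{\rP}$ and $Q_{\rO}$ range over finitely supported nonnegative measures on $Z_{\rP}$ and $Z_{\rO}$. Suppose that $\mathcal C$ is not the whole space. Then it lies in a closed half-space through the origin. So there is a pair $(F,c)\neq(0,0)$, with $\deg F\leq n\leq3$, such that $G\geq0$ on $Z_{\rP}$ and $G\leq0$ on $Z_{\rO}$. At each $z(u)$, the function $G$ is zero, has a local minimum in $y$, and has a local maximum in $e$. Its gradient therefore vanishes there. Lemma \ref{key} gives $(F,c)=(0,0)$, a contradiction.

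Hence $\iota\in\mathcal C$. The two measures that represent $\iota$ have the same total mass, because $\phi$ includes the constant, and this mass is positive. After normalization, they are probability distributions with the same mean of $\phi$ and different means of $T$. They give the same observed distribution and, by (\ref{tauQ}), different values of $\tau_K$. \qed

\paragraph{Proof of the lower bounds in Theorem \ref{th1}(ii) and Theorem \ref{th2}.}
Consider the linear span of the values of $\Phi$ and its four partial derivatives at the points $z(u)$. By the first part of Lemma \ref{key}, every vector orthogonal to this span is orthogonal to $\iota$. So $\iota$ belongs to the span. Thus there are distinct points $z_k=z(u_k)$, numbers $a_k$, and vectors $\dot e_k,\dot y_k\in\mathbb R^2$, for $k=1,\ldots,M$, such that
\begin{equation}\label{span}
\sum_{k=1}^M\left\{a_k\Phi(z_k)+\frac{\partial\Phi}{\partial e}(z_k)\,\dot e_k+\frac{\partial\Phi}{\partial y}(z_k)\,\dot y_k\right\}=\iota.
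\end{equation}
They depend only on $n$ and $K$. The constant coordinate gives $\sum_ka_k=0$.

For small $\epsilon>0$, let $Q_{\rP}$ put mass $M^{-1}+\epsilon a_k$ at $z_k+\epsilon M(0,\dot y_k)$, and let $Q_{\rO}$ put mass $M^{-1}$ at $z_k-\epsilon M(\dot e_k,0)$. These are probability distributions on $Z_{\rP}$ and $Z_{\rO}$. By Taylor expansion and (\ref{span}),
\[
\int\Phi\,dQ_{\rP}-\int\Phi\,dQ_{\rO}=\epsilon\iota+O(\epsilon^2).
\]
The cell probabilities therefore differ by $O(\epsilon^2)$, whereas by (\ref{tauQ}) the effects differ by at least $\epsilon/2$. Inequality (\ref{two}) gives a constant $C_1$ such that, for all small $\epsilon$ and every estimator,
\begin{equation}\label{front}
\R(\hat\tau;\MO)+e^{C_1m\epsilon^4}\R(\hat\tau;\MP)\geq\epsilon/2.
\end{equation}
The same holds with the two models exchanged. Taking $\epsilon=m^{-1/4}$ proves the lower bound in Theorem \ref{th1}(ii). For Theorem \ref{th2}, take $\epsilon^4=(\sigma-1/4)\log m/(C_1m)$. The second term in (\ref{front}) is then $O(m^{-1/4})=o(\epsilon)$, and the result follows. \qed

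To verify the statement about link functions after Theorem \ref{th1}, relabel the $k$th atom as $U=u_k$. The $2M$ numbers $u_k+x/4$, for $x=0,1$, are distinct, and so are the numbers $u_k+x\log2$. By interpolation, there are smooth compactly supported functions $\chi_1$ and $\chi_2$, not depending on $\epsilon$, such that
\begin{align*}
\mu_1(X_j,U)&=(\mathrm{id}+\epsilon\chi_1)(\xi_j/4+U)&&\text{under }Q_{\rP},\\
e(X_j,U)&=(\expit+\epsilon\chi_2)(\xi_j\log2+U)&&\text{under }Q_{\rO}.
\end{align*}
Both inverse links are strictly increasing for small $\epsilon$.

\subsection*{Appendix E. Proof of Theorem \ref{th3}}

By the proof of Lemma \ref{lem:nuis}, $E\{\ell(\eta)\}$ is strongly convex on $\mathcal B$. So $\eta^*$ is unique, and $\hat\eta\to\eta^*$ in probability by the uniform law of large numbers. Suppose that the law is in $\MP$; for $\MO$, exchange the roles of $g$ and $b=(b_0,b_1)$. Then $g^*=\gamma$ is an interior point. Expanding the first-order condition shows that $\hat g-\gamma$ is the first-half average of $-E\{\nabla_g^2\ell(\eta^*)\}^{-1}\nabla_g\ell(\eta^*)$, up to $o_p(m^{-1/2})$.

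Write $B=B^{\rP}=B^{\rO}$. Lemma \ref{lem:bias} gives $B(\gamma,b)=0$ for every $b$. Hence $\nabla_bB(\eta^*)=0$ and
\[
B(\hat\eta)=B(\hat g,\hat b)-B(\gamma,\hat b)=\nabla_gB(\eta^*)^{\T}(\hat g-\gamma)+o_p(m^{-1/2}).
\]
Given the first half, the second-half average of $H(\hat\eta)-H(\eta^*)-B(\hat\eta)$ has mean zero and variance at most $C\|\hat\eta-\eta^*\|^2/m$. It is therefore $o_p(m^{-1/2})$. The fraction of clusters with $S\in K$ tends to $q$, and $\nabla^2\ell$ is block diagonal. Averaging over the two halves now gives
\[
\hat\tau(0)-\tau_K=\frac1m\sum_{i=1}^m\varphi_i+o_p(m^{-1/2}),
\]
where the $\varphi_i$ are i.i.d., bounded and centered. The central limit theorem applies. The variance estimator is consistent by the uniform law of large numbers and continuity in $\eta$. \qed

\subsection*{Appendix F. Proof of Theorem \ref{th4}}

The lower bound was proved in Appendix D. Let $\pi_{jl}(g)$ be the value of $\pr(A_j=1,A_l=0\mid X,S)$ under (\ref{P}) with coefficient $g$. On $S\in K$, it is smooth in $g$ and bounded away from zero. For a working value $\tilde\lambda$, replace $H^\star$ in Step 2 by
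\[
1(S\in K)\Big\{\tilde\lambda+\frac1n\sum_jX_j^{\T}(b_1-b_0)+\frac1{n(n-1)}\sum_{j\neq l}\frac{A_j(1-A_l)}{\pi_{jl}(g)}(R_{j1}-R_{l0}-\tilde\lambda)\Big\}.
\]
In $\MP$ with $g=\gamma$, each ratio has mean one given $(X,U,S)$. The terms in $(b_0,b_1,\tilde\lambda)$ then cancel in expectation, and the mean is $q\tau_K$. In $\MO'$ with $(b_0,b_1,\tilde\lambda)=(\beta_0,\beta_1,\lambda)$, the last sum has mean zero given $(X,A_1,\ldots,A_n,U)$, and the mean is again $q\tau_K$.

Take $\tilde\lambda$ to be the average of $R_{11}-R_{20}$, evaluated at $\hat\eta$, over the first-half clusters with $A_1=1$ and $A_2=0$, or zero if there are none. It is always bounded. In $\MO'$ it has mean squared error $O(m^{-1})$, by Lemma \ref{lem:nuis}. The displayed expression is bounded and Lipschitz in $(\eta,\tilde\lambda)$, so the first paragraph of Appendix C gives mean squared error $O(m^{-1})$ uniformly over $\MP\cup\MO'$. \qed

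\section*{References}
{\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep1pt}
\item Arkhangelsky, D. and Imbens, G. W. (2022). Doubly robust identification for causal panel data models. \emph{Econometrics Journal} 25, 649--674.
\item Arkhangelsky, D. and Imbens, G. W. (2024). Fixed effects and the generalized Mundlak estimator. \emph{Review of Economic Studies} 91, 2545--2571.
\item Arkhangelsky, D., Imbens, G. W., Lei, L. and Luo, X. (2024). Design-robust two-way-fixed-effects regression for panel data. \emph{Quantitative Economics} 15, 999--1034.
\item Ben-Michael, E., Feller, A. and Keele, L. (2026). A weighting framework for clusters as confounders in observational studies. arXiv:2602.05041.
\item Brown, L. D. and Low, M. G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. \emph{Annals of Statistics} 24, 2524--2535.
\item Chen, J. (1995). Optimal rate of convergence for finite mixture models. \emph{Annals of Statistics} 23, 221--233.
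\item Evans, R. J. (2020). Model selection and local geometry. \emph{Annals of Statistics} 48, 3513--3544.
\item Hainmueller, J. (2012). Entropy balancing for causal effects. \emph{Political Analysis} 20, 25--46.
\item Hartley, H. O. and Ross, A. (1954). Unbiased ratio estimators. \emph{Nature} 174, 270--271.
\item He, Z. (2018). Inverse conditional probability weighting with clustered data in causal inference. arXiv:1808.01647.
\item Kim, J. K., Kwon, Y. and Paik, M. C. (2016). Calibrated propensity score method for survey nonresponse in cluster sampling. \emph{Biometrika} 103, 461--473.
\item Liang, K.-Y. (1987). Extended Mantel--Haenszel estimating procedure for multivariate logistic regression models. \emph{Biometrics} 43, 289--299.
\item Mickey, M. R. (1959). Some finite population unbiased ratio and regression estimators. \emph{Journal of the American Statistical Association} 54, 594--612.
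\item Robins, J. M. and Rotnitzky, A. (2001). Comment on ``Inference for semiparametric models: some questions and an answer'' by P. J. Bickel and J. Kwon. \emph{Statistica Sinica} 11, 920--936.
\item Robins, J. M., Rotnitzky, A. and Zhao, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. \emph{Journal of the American Statistical Association} 89, 846--866.
\item Skinner, C. J. and D'Arrigo, J. (2011). Inverse probability weighting for clustered nonresponse. \emph{Biometrika} 98, 953--966.
\item Yang, S. (2017). Propensity score weighting for causal inference with clustered data. arXiv:1703.06086. Theorem and equation numbers refer to this preprint; a revised version appeared in \emph{Journal of Causal Inference} 6 (2018).
\item Zetterqvist, J., Vansteelandt, S., Pawitan, Y. and Sj\"olander, A. (2016). Doubly robust methods for handling confounding by cluster. \emph{Biostatistics} 17, 264--276.
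\item Zhao, Q. and Percival, D. (2017). Entropy balancing is doubly robust. \emph{Journal of Causal Inference} 5, 20160010.
\end{list}}

\end{document}
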